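# Information-Theoretic Bounds on Cumulative Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung and Kang (2026) show that the propensity score limits the divergence between an observational law and its interventional counterpart. We ask whether it also limits the *total* confounding found when hidden confounders are measured one after another and their biases are added in absolute value. For outcomes in $[0,1]$, we prove that the largest possible total lies between $H-1$ and $H+\frac12$, where $H$ is the Shannon entropy of the treatment in nats. The total is also at most $\frac32H$, and the constant $\frac32$ is optimal. These bounds hold for any number of confounders of any strength, whereas the standard information-theoretic argument gives a bound that grows as the square root of their number. We then determine the largest total, up to absolute constants, for every propensity score and every bounded integral probability metric. It is finite for the maximum mean discrepancy and infinite for the Kolmogorov distance on the line. For a class of events, it is finite exactly when the dual Littlestone dimension is finite.

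## 1 Introduction

Bounds under unmeasured confounding compare the observational law $P_{a,x}=P(Y\mid A=a,X=x)$ with the interventional law $Q_{a,x}=P(Y\mid \mathrm{do}(A=a),X=x)$. Jung and Kang (2026) prove that $D_f(P_{a,x}\|Q_{a,x})\le B_f(e_a(x))$, where $e_a(x)$ is the propensity score. Two of their radii are $B_{\rm TV}(e)=1-e$ and $B_{\rm KL}(e)=\log(1/e)$.

In that comparison the confounder is revealed all at once. In practice it is uncovered in stages: each study adjusts for one more variable and finds that the previous study was biased. Successive biases can cancel, so a bound on their net effect does not bound their total. *How much confounding can be discovered in all?* Existing tools, reviewed in Sec. 1.1, have at least one of two limitations for this question.

- **(Lim-1) Growth with the number of stages.** The bound diverges as more confounders are measured.
- **(Lim-2) External inputs.** The bound depends on the strength of variables that have not yet been measured.

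We remove both limitations, and make three contributions.

(i) For bounded outcomes, we show that the largest cumulative confounding is within one nat of the averaged KL radius $\sum_a e_aB_{\rm KL}(e_a)$, which is the entropy of the treatment. With a single stage, the answer is instead the averaged TV radius.

(ii) We give a closed-form upper bound that is asymptotically exact both for small and for large entropy. It yields the optimal constant $3/2$.

(iii) We characterize the order of cumulative confounding in every bounded integral probability metric (IPM).

### 1.1 Related Work

**Propensity-based and entropy-based bounds (Lim-1).** The bounds of Manski (1990) and Jung and Kang (2026) concern one stage. Applying them at each of $n$ stages gives a bound linear in $n$. One does better by combining the data-processing argument of Jung and Kang with the chain rule and Pinsker's inequality, as in correlation rounding (Raghavendra and Tan, 2012). This controls the sum of *squared* biases and gives $\sqrt{nH/2}$ for their sum; see Eq. (2). For the movement of a posterior probability, such as the propensity score itself, growth of order $\sqrt n$ does occur (Neyman, 2013).

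**Sensitivity analysis (Lim-2).** Ding and VanderWeele (2016) and Chernozhukov et al. (2021) bound a bias through the confounder's associations with treatment and outcome. We use this product structure too, but their bounds take the associations as inputs. Jiang et al. (2023) assume a bound on the entropy of the confounder.

**Nested adjustment.** Pearl (2014) and Dai and Wang (2025) construct arbitrarily long sequences of Simpson reversals. Loh and Vansteelandt (2021) select confounders by tracking the stability of an estimate along nested adjustment sets.

**Martingale methods.** Our proof of the main upper bound follows the special-function method of Burkholder (1984). Related sharp inequalities are known for two martingales in dual $L^p$ spaces (Bañuelos and Osękowski, 2014) and for transforms of bounded martingales (Stolyarov et al., 2023). Here one martingale is controlled only in $L^1$, and its increments are normalized by its current value. For IPMs we use the sequential Rademacher complexity of Rakhlin et al. (2015) and adapt the renorming argument of Pisier (1975).

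**Our novelty.** We are not aware of an earlier bound on cumulative confounding that avoids both limitations. The table compares the available bounds for outcomes in $[0,1]$.

| Approach | Bound | Free of $n$ | Propensity only |
|---|---|---|---|
| TV radius at each stage | $n\sum_a e_a(1-e_a)$ | ✗ | ✓ |
| Chain rule and Pinsker | $\sqrt{nH/2}$ | ✗ | ✓ |
| Sensitivity analysis | depends on confounder strength | ✓ | ✗ |
| **Thm. 1** | $\min\{\frac32H,\ H+\frac12\}$ | ✓ | ✓ |

## 2 Problem Setup & Preliminaries

We use the structural causal model of Jung and Kang (2026), with covariates $X$, hidden confounder $U$, treatment $A$ and outcome $Y\in\mathcal Y\subseteq\mathbb R^{d_y}$. We let $A$ take values in any finite set $\mathcal A$ with at least two elements. All statements are conditional on a fixed $X=x$, which we suppress. Write $e=(e_a)_{a\in\mathcal A}$ for the propensity scores and $\mathbb E_a$ for expectation given $A=a$. Logarithms are natural.

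Let $Z_1,\dots,Z_n$ be random vectors measured in this order, for example the components of $U$. Define
$$
e_{a,k}\triangleq\Pr(A=a\mid Z_{1:k}),\qquad P_{a,k}\triangleq P(Y\mid A=a,Z_{1:k}),\qquad Q_{a,k}\triangleq\mathbb E[P_{a,k}\mid Z_{1:k-1}].
$$
Within a stratum of $Z_{1:k-1}$, the law $P_{a,k-1}$ ignores $Z_k$, while $Q_{a,k}$ adjusts for it by the back-door formula. If $n=1$ and $Z_1=U$, these two laws are $P_{a,x}$ and $Q_{a,x}$. Every joint law of $(Z_{1:n},A,Y)$ comes from a causal model with $U=Z_{1:n}$.

For a class $\Phi$ of measurable functions on $\mathcal Y$ and a signed measure $\nu$, put $\nu(\varphi)=\int\varphi\,d\nu$ and $\|\nu\|_\Phi=\sup_{\varphi\in\Phi}|\nu(\varphi)|$. The distance $\|P-Q\|_\Phi$ is the IPM generated by $\Phi$.

**Definition 1 (Cumulative Confounding).** The bias found at stage $k$ is $b_{a,k}\triangleq\|Q_{a,k}-P_{a,k-1}\|_\Phi$. The cumulative confounding is
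$$
\mathcal C_\Phi\triangleq\sum_{k=1}^n\mathbb E[b_{A,k}]=\sum_{a}e_a\sum_{k=1}^n\mathbb E_a[b_{a,k}].
$$
When $\mathcal Y=[0,1]$ and $\Phi$ contains only the identity, $b_{a,k}$ is the absolute bias of the mean, and we write $\mathcal C$.

Each arm and stratum is weighted by how often it occurs. This is the weighting of the global divergence in Jung and Kang (2026, Cor. T1.2).

**Entropy and extropy.** Our bounds involve
$$
H\triangleq\sum_a e_a\log\frac1{e_a},\qquad J\triangleq\sum_a(1-e_a)\log\frac1{1-e_a},\qquad q\triangleq1-\max_a e_a .
$$
The quantity $J$ is the extropy of Lad et al. (2015). It equals $H$ for a binary treatment, and in general
$$
J\le\min\{1,H\}.\tag{1}
$$
Indeed, its $a$-th term is at most $e_a$. Also $J=-\sum_b e_b\log\prod_{a\ne b}(1-e_a)$, and the product is at least $e_b$.

**The chain-rule bound.** By data processing, $\mathbb E\,D_{\rm KL}(P_{A,k-1}\|Q_{A,k})\le I(A;Z_k\mid Z_{1:k-1})$. These mutual informations sum to at most $H$. For $Y\in[0,1]$, Pinsker's inequality and Cauchy–Schwarz give
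$$
\sum_k\mathbb E[b_{A,k}^2]\le H/2,\qquad \mathcal C\le\sqrt{nH/2}.\tag{2}
$$

**Problem Statement.** We seek $\mathcal C^\star_\Phi(e)$, the supremum of $\mathcal C_\Phi$ over all $n$ and all laws of $(Z_{1:n},A,Y)$ with propensity scores $e$. We write $\mathcal C^\star(e)$ for the supremum of $\mathcal C$. The only restrictions are the following.

**Assumption 1.**

1. **Positivity:** $e_{a,n}>0$ almost surely for every $a$. No uniform lower bound is required.
2. **Test functions:** $\Phi$ is countable and uniformly bounded.

Some boundedness is necessary. A single confounder can bring $Q_{a,1}$ arbitrarily close to $e_aP_{a,0}+(1-e_a)R$ for any law $R$, so the bias of an unbounded mean has no finite bound.

## 3 Entropy Bounds on Cumulative Confounding

Our main result removes the dependence on $n$ from Eq. (2) and shows that the resulting bound is nearly attained.

**Theorem 1 (Entropy Bound).** For every $e$,
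$$
H+\tfrac12J-\min\left\{\tfrac32J,\ \tfrac52q\right\}\ \le\ \mathcal C^\star(e)\ \le\ H+\tfrac12J .
$$

The upper bound can be computed before any $Z_k$ is measured. Averaging over $x$ shows that cumulative confounding never exceeds $H(A\mid X)+\frac12$.

**Corollary T1.1 (Optimal Constants).**

- **Additive form:** $H-1\le\mathcal C^\star(e)\le H+\frac12$.
- **Asymptotic exactness:** $\mathcal C^\star(e)/(H+\frac12J)\to1$ as $H\to0$ and as $H\to\infty$.
- **Multiplicative form:** $\mathcal C^\star(e)\le\frac32H$. No smaller constant works, even for binary treatments.
- **Exponent:** for $0<\gamma<1$ and every $e$, the sum $\sum_k\mathbb E[b_{A,k}^\gamma]$ can be arbitrarily large.

The upper bound rests on a martingale inequality. Given $A=a$, both the odds against arm $a$ and the outcome regression are martingales in $k$. The bias $b_{a,k}$ is a normalized covariance of their increments. We write $\Delta u_k=u_k-u_{k-1}$.

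**Proposition 1 (Normalized Covariation).** Let $(u_k,v_k)_{k=0}^n$ be a finitely valued martingale in $(0,\infty)\times[0,1]$ with a constant initial value. Then
$$
\sum_{k=1}^n\mathbb E\,\frac{|\Delta u_k|\,|\Delta v_k|}{1+u_{k-1}}\ \le\ \log(1+u_0)+\frac{u_0}{2}\log\Big(1+\frac1{u_0}\Big).
$$

Theorem 1 also limits how long a search for confounders can keep succeeding.

**Corollary T1.2 (Stable Adjustment Sets).** Let $Y\in[0,1]$, and let $W_1,\dots,W_p$ be covariates that jointly satisfy positivity. For every $\delta>0$ and integer $r\ge1$, there is a set $T$ with
$$
|T|\le r\,(H+\tfrac12J)/\delta
$$
such that, given $W_T$, any further $r$ of the covariates together reveal a mean absolute bias of at most $\delta$.

Eq. (2) would give a size of order $\delta^{-2}$. Since such a set exists in every population, this kind of stability does not by itself show that confounding has been removed.

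### 3.1 Specialization for Uniform and Rare Treatments

Two constructions give the lower bound in Thm. 1.

**Uniform treatment.** Suppose there are $m$ equally likely arms. As in the Monty Hall problem, each new covariate rules out a random arm that the unit did not take. With $j$ arms left, this can reveal a bias of $1/j$. The total is $\sum_{j=2}^m1/j$.

**Rare treatment.** Suppose a fraction $q$ of units is treated. Each new covariate singles out a small group of units who are almost never treated. The treated arm then accumulates $q\log(1/q)$, and the control arm accumulates half as much.

The table compares these values with the one-stage maximum $\sum_ae_a(1-e_a)$.

| Treatment | One stage | Construction | $H+J/2$ |
|---|---|---|---|
| Binary, $q=0.001$ | 0.0020 | 0.0104 | 0.0119 |
| Binary, $q=0.1$ | 0.180 | 0.345 | 0.488 |
| Uniform, $m=10$ | 0.90 | 1.93 | 2.78 |
| Uniform, $m=100$ | 0.99 | 4.19 | 5.10 |

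## 4 Cumulative Confounding of Outcome Distributions

Jung and Kang (2026, Cor. T1.3) bound a one-stage IPM through the range of its test functions. Over many stages the range is not enough, because each stage may bias a different test function. The missing quantity is the following.

**Definition 2 (Diameter and Sequential Complexity).** Let $D\triangleq\sup_{\varphi\in\Phi}(\sup\varphi-\inf\varphi)$. For independent fair signs $\varepsilon_k$, define
$$
\mathrm{Rad}_n\triangleq\sup\ \mathbb E\sup_{y\in\mathcal Y}\sum_{k=1}^n\varepsilon_k\varphi_k(y),\qquad \mathfrak R\triangleq\sup_{n\ge1}\frac{\mathrm{Rad}_n}{\sqrt n}.
$$
The first supremum is over all choices of $\varphi_k\in\Phi$ as a function of $\varepsilon_{1:k-1}$.

This is the sequential Rademacher complexity of the dual class, in which outcomes play the role of hypotheses. Since $\mathrm{Rad}_1=D/2$, we have $D\le2\mathfrak R$. We also need
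$$
S\triangleq\sum_a e_a(1-e_a)\sqrt{\log(1/e_a)} .
$$
It satisfies $S\le H$, because $1-e_a\le\sqrt{\log(1/e_a)}$. The symbols $\asymp$ and $\gtrsim$ hide only absolute constants.

**Theorem 2 (IPM Characterization).** For every $\Phi$ and every $e$,
$$
\mathcal C_\Phi^\star(e)\ \asymp\ D\,H+\mathfrak R\,(J+S).
$$
In particular, $\mathcal C^\star_\Phi(e)$ is finite if and only if $\mathfrak R$ is finite.

For a binary treatment the formula reduces to $\mathcal C^\star_\Phi(e)\asymp\mathfrak R H$, a product of an outcome factor and a treatment factor. For $m$ equally likely arms it becomes $D\log m+\mathfrak R\sqrt{\log m}$.

To specialize to a class of events, consider complete binary trees whose nodes ask whether $y$ lies in an event of the class. The *dual Littlestone dimension* is the largest depth of such a tree in which every path is followed by some $y\in\mathcal Y$.

**Corollary T2.1 (Standard Metrics).**

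- **Maximum mean discrepancy:** for a bounded kernel with a separable reproducing kernel Hilbert space, $\mathcal C^\star_\Phi(e)\asymp DH$ in every dimension.
- **Events:** for indicators of a class with dual Littlestone dimension $d\ge1$, $\mathcal C^\star_\Phi(e)\asymp H+\sqrt d\,(J+S)$.
- **Total variation and Kolmogorov distance:** if $\mathcal Y$ consists of $N\ge2$ real numbers, both have $\mathcal C^\star_\Phi(e)\asymp H+\sqrt{\log N}\,(J+S)$. If $\mathcal Y$ is an interval, both are infinite.

Thus the distribution function at any fixed point accumulates at most $H+\frac12$, while its uniform norm admits no bound.

## 5 Conclusion

Up to one nat, the entropy of the treatment is the largest total confounding that successive adjustment can reveal in a $[0,1]$-valued outcome. This gives the KL radius of Jung and Kang (2026) an operational meaning on the scale of the outcome. For whole distributions, a finite bound exists exactly when the dual class has sequential Rademacher complexity $O(\sqrt n)$.

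These are population statements, and they give little weight to an arm in strata where it is rarely taken. We have not determined the exact value of $\mathcal C^\star(e)$ inside the interval of Thm. 1, or the best constants in Thm. 2.

## References

Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., and Yogev, E. (2021). Adversarial laws of large numbers and optimal regret in online classification. *STOC*. arXiv:2101.09054.

Bañuelos, R. and Osękowski, A. (2014). On the Bellman function of Nazarov, Treil and Volberg. arXiv:1401.7197.

Burkholder, D. L. (1984). Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 12:647–702.

Chernozhukov, V., Cinelli, C., Newey, W., Sharma, A., and Syrgkanis, V. (2021). Long story short: Omitted variable bias in causal machine learning. arXiv:2112.13398.

Dai, G. and Wang, W. (2025). Simpson's paradox with any given number of factors. arXiv:2502.12864.

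Ding, P. and VanderWeele, T. J. (2016). Sensitivity analysis without assumptions. *Epidemiology*, 27:368–377.

Jiang, Z., Wei, L., and Kocaoglu, M. (2023). Approximate causal effect identification under weak confounding. *ICML*.

Jung, Y. and Kang, B. (2026). Information-theoretic causal bounds under unmeasured confounding. arXiv:2601.17160.

Lad, F., Sanfilippo, G., and Agrò, G. (2015). Extropy: Complementary dual of entropy. *Statistical Science*, 30:40–58.

Loh, W. W. and Vansteelandt, S. (2021). Confounder selection strategies targeting stable treatment effect estimators. *Statistics in Medicine*, 40:607–630.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review*, 80:319–323.

Neyman, A. (2013). The maximal variation of martingales of probabilities and repeated games with incomplete information. *Journal of Theoretical Probability*, 26:557–567.

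Pearl, J. (2014). Comment: Understanding Simpson's paradox. *The American Statistician*, 68:8–13.

Pisier, G. (1975). Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20:326–350.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Rakhlin, A., Sridharan, K., and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161:111–153.

Stolyarov, D., Vasyunin, V., and Zatitskii, P. (2023). Martingale transforms of bounded random variables and indicator functions of events. arXiv:2310.02362.

---

# Supplement

## A Proofs

We begin with two lemmas used throughout.

**Lemma 1 (Reductions).**

(a) The supremum $\mathcal C^\star_\Phi(e)$ is unchanged if each $Z_k$ is required to take finitely many values.

(b) For finitely valued $Z=Z_{1:n}$, lower bounds may use models with zero propensities. Such a model specifies an outcome law $K_{a,z}$ for every arm $a$ and value $z$. On strata where $e_{a,k}=0$, it sets $P_{a,k}=\mathbb E[K_{a,Z}\mid Z_{1:k}]$.

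*Proof.* (a) Discretize each $Z_k$ along increasing finite partitions that generate its $\sigma$-field. This preserves $e$ and positivity. By martingale convergence, the discretized versions of $e_{a,k}$ and of
$$
P_{a,k}(\varphi)=\mathbb E[\varphi(Y)\mathbf 1(A=a)\mid Z_{1:k}]/e_{a,k}
$$
converge almost surely and boundedly. Hence those of $Q_{a,k}(\varphi)$ converge in $L^1$, and $\mathcal C_{\Phi_0}$ converges for each finite $\Phi_0\subseteq\Phi$. Any bound on $\mathcal C_\Phi$ for finitely valued covariates therefore bounds $\mathcal C_{\Phi_0}$ in general. Let $\Phi_0\uparrow\Phi$.

(b) Replace $\Pr(A=a\mid z)$ by $(1-t)\Pr(A=a\mid z)+te_a$, keeping the law of $Z$ and the laws $K_{a,z}$. This preserves $e$ and restores positivity. As $t\downarrow0$, each $P_{a,k}$ converges in total variation to its value in the given model. So every term of $\mathcal C_\Phi$ converges. $\blacksquare$

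From now on the covariates are finitely valued.

**Lemma 2 (Martingale Representation).** Fix $a$, and put $w_k=1/e_{a,k}$ and $u_k=w_k-1$. Given $A=a$, both $u_k$ and $P_{a,k}$ are martingales, and
$$
Q_{a,k}-P_{a,k-1}=\frac{\mathbb E_a[\Delta u_k\,\Delta P_{a,k}\mid Z_{1:k-1}]}{w_{k-1}}.\tag{3}
$$

*Proof.* The tower property shows that $P_{a,k}$ is a martingale. Bayes' rule gives
$$
\Pr(z_k\mid z_{1:k-1})=\Pr(z_k\mid A=a,z_{1:k-1})\,\frac{w_k}{w_{k-1}}.
$$
Summing over $z_k$ shows that $w_k$ is a martingale. The same identity gives
$$
Q_{a,k}-P_{a,k-1}=\mathbb E_a[(w_k/w_{k-1})\Delta P_{a,k}\mid Z_{1:k-1}].
$$
Subtracting $\mathbb E_a[\Delta P_{a,k}\mid Z_{1:k-1}]=0$ yields (3). $\blacksquare$

We will use the function
$$
h(s,t)\triangleq(s+t)\log(s+t)-s\log s-t\log t .
$$
On $[0,\infty)^2$ it is nonnegative, concave and nondecreasing in each argument.

### Proof of Prop. 1

Replacing $v_k$ by $\epsilon+(1-2\epsilon)v_k$ and letting $\epsilon\downarrow0$, we may assume $0<v_k<1$. With $w=1+u$, define
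$$
G_1(u,v)\triangleq\tfrac12h(u,2v)+(1-v)\log w,\qquad G(u,v)\triangleq G_1(u,\min\{v,1-v\}).
$$

**Shape.** We have $\partial_vG_1=\log\frac{u+2v}{2vw}$, which is nonnegative for $v\le\frac12$ and vanishes at $v=\frac12$. So $G$ is continuously differentiable, and
$$
0\le G(u,v)\le G(u,\tfrac12)=\log w+\frac u2\log\frac wu.\tag{4}
$$
With $t=2v-1$,
$$
\partial_v\big[G_1(u,v)-G_1(u,1-v)\big]=\log\frac{1-t^2/w^2}{1-t^2}\ge0 .
$$
The bracket vanishes at $v=\frac12$. Hence $G\le G_1$ everywhere.

**Curvature.** Let $F''$ denote the second derivative of $F$ in the direction $(\alpha,\beta)$. Differentiation gives
$$
-G_1''=\frac{uv}{u+2v}\Big(\frac\alpha u-\frac\beta v\Big)^2+\frac{(1-v)\alpha^2}{w^2}+\frac{2\alpha\beta}{w},
$$
where the first term comes from $\frac12h(u,2v)$. If $v\le\frac12$ and $\alpha\beta<0$, then
$$
\frac{uv}{u+2v}\Big(\frac\alpha u-\frac\beta v\Big)^2\ge\frac{4|\alpha\beta|}{u+2v}\ge\frac{4|\alpha\beta|}{w}.\tag{5}
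$$
For either sign of $\alpha\beta$, and by symmetry on both sides of $v=\frac12$, we obtain
$$
-G''\ge2|\alpha\beta|/w.\tag{6}
$$

**Tangent gap.** Take points $p=(u,v)$ and $p'=(u',v')=p+(\alpha,\beta)$. Put
$$
\mathrm{Gap}_F\triangleq F(p)+\nabla F(p)\cdot(p'-p)-F(p')=-\int_0^1(1-t)\,F''\big(p+t(p'-p)\big)\,dt .
$$
The integral formula applies to $G$, which is $C^1$ and piecewise smooth along the segment. We claim that
$$
\mathrm{Gap}_G\ge|\alpha\beta|/w.\tag{7}
$$
If $\alpha\le0$, then $w+t\alpha\le w$ along the segment, and (7) follows by integrating (6).

Suppose $\alpha>0$, and put $r=(1+u')/w>1$. The right side of (7) is then $(r-1)|\beta|$. By symmetry, assume $v\le\frac12$. Then $G$ and $G_1$ agree to first order at $p$, and $G(p')\le G_1(p')$. Writing $g\ge0$ for the gap of $\frac12h(u,2v)$, we get
$$
\mathrm{Gap}_G\ge\mathrm{Gap}_{G_1}=g+(1-v')(r-1-\log r)+(r-1)\beta.\tag{8}
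$$
This proves (7) when $\beta\ge0$.

If $\beta<0$, the whole segment lies in $\{v\le\frac12\}$. By (5),
$$
g\ge4|\beta|\int_0^1\frac{(1-t)(r-1)}{1+t(r-1)}\,dt=4|\beta|\Big(\frac{r\log r}{r-1}-1\Big)\ge2|\beta|\log r .
$$
The last step is the inequality $\log r\ge2(r-1)/(r+1)$. Also $1-v'\ge2v-2v'=2|\beta|$. Substituting both bounds in (8) gives
$$
\mathrm{Gap}_G\ge2|\beta|\log r+2|\beta|(r-1-\log r)-|\beta|(r-1)=|\beta|(r-1).
$$
This completes the proof of (7).

**Summation.** Apply (7) with $p=(u_{k-1},v_{k-1})$ and $p'=(u_k,v_k)$. The gradient term has mean zero, so
$$
\mathbb E\frac{|\Delta u_k||\Delta v_k|}{1+u_{k-1}}\le\mathbb E\,G(u_{k-1},v_{k-1})-\mathbb E\,G(u_k,v_k).
$$
Sum over $k$ and use (4). $\blacksquare$

### Proof of Thm. 1

**Upper bound.** Fix $a$, and let $v_k$ be the mean of $P_{a,k}$. Lemma 2 and Prop. 1, with $u_0=(1-e_a)/e_a$, give
$$
e_a\sum_k\mathbb E_a[b_{a,k}]\le e_a\log\frac1{e_a}+\frac{1-e_a}{2}\log\frac1{1-e_a}.
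$$
Summing over $a$ yields $\mathcal C\le H+\frac12J$.

Both lower bounds use binary outcomes and Lemma 1(b).

**Lower bound by elimination.** Start with all arms surviving. At each stage, $Z_k$ names a uniformly chosen surviving arm other than $A$, and that arm is eliminated. Stop when one arm remains. Under arm $a$, let the outcome be $1$ if $a$ is ever eliminated, and $0$ otherwise.

Condition on a history with $j\ge2$ survivors and current propensities $\pi$. A survivor $a$ is named next with probability $p_a=(1-\pi_a)/(j-1)$. Its outcome regression is currently $0$. It becomes $1$ if $a$ is named and stays $0$ otherwise. Thus $b_{a,k}=p_a$, and the stage contributes $\sum_a\pi_ap_a$, where sums run over survivors.

We compare this with the changes in the entropy and extropy of $\pi$. The expected decrease in entropy is the mutual information between $A$ and $Z_k$, namely
$$
-\sum_ap_a\log p_a-\log(j-1)=\sum_ap_a\log\frac1{1-\pi_a}.
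$$
For the extropy, let $s=1-\pi_a$ and let $s'$ be its next value. Since $\mathbb Es'=s$, the $a$-th term decreases in expectation by
$$
\mathbb E\Big[s'\log\frac{s'}{s}-s'+s\Big]\ge p_a\Big(\log\frac1{1-\pi_a}-\pi_a\Big).
$$
Here the integrand is nonnegative, and we kept only the event that $a$ is named, on which $s'=1$.

Hence entropy minus extropy decreases in expectation by at most the contribution of the stage. Both vanish at the end, so
$$
\mathcal C\ge H-J.\tag{9}
$$

**Lower bound by peeling.** Let $a_0$ be an arm with $e_{a_0}=1-q$. Let $L$ be uniform on $\{1,\dots,n\}$ if $A=a_0$, and let $L=\infty$ otherwise. Put $Z_k=\mathbf 1(L=k)$ for $k\le n$.

On $\{L\le n\}$, the outcome is $\mathbf 1(L\text{ is odd})$ under $a_0$, and $1$ under every other arm. On $\{L=\infty\}$, the outcome under $a_0$ is $0$, and further covariates run the elimination construction on the other arms.

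Put $\eta=(1-q)/n$ and $t_k=(n-k+1)\eta$. At a stage $k<n$, the stratum $\{L\ge k\}$ has mass $q+t_k$, and a part of mass $\eta$ is split off. For each $a\ne a_0$, the regression is $1$ on this part and $0$ on the remainder. So $b_{a,k}=\eta/(q+t_k)$, and these arms together contribute $q\eta/(q+t_k)$.

For $a_0$, the regressions on the two parts differ by at least $\frac12$, because at least half of $k+1,\dots,n$ have parity opposite to $k$. This arm contributes at least
$$
t_k\Big(\frac{\eta}{t_k}-\frac{\eta}{q+t_k}\Big)\cdot\frac12=\frac12\cdot\frac{q\eta}{q+t_k}.
$$
As $n\to\infty$, the sum of these lower bounds tends to
$$
\frac32\,q\int_0^{1-q}\frac{dt}{q+t}=\frac32\,q\log\frac1q .
$$
Let $H'$ be the entropy of $A$ given $A\ne a_0$. By (9) and (1), the elimination stages add at least $q(H'-1)$. Therefore
$$
\mathcal C^\star(e)\ge\tfrac32q\log\tfrac1q+qH'-q .
$$
The inequality $(1-t)\log\frac1{1-t}\le t$ gives $H\le q\log\frac1q+qH'+q$ and $J\le q\log\frac1q+q$. Hence $\mathcal C^\star(e)\ge H+\frac12J-\frac52q$. Together with (9), this proves the theorem. $\blacksquare$

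### Proof of Cor. T1.1

The additive form, the bound $\frac32H$ and the limit $H\to\infty$ follow from Thm. 1 and (1).

We have $H\ge\log\frac1{1-q}$ and $H\ge q\log\frac1q$. So $H\to0$ forces $q\to0$ and $q/H\to0$, which gives the other limit. Binary treatments have $J=H$, so this limit also shows that $\frac32$ is optimal.

In the peeling construction, units of total mass $q$ have bias at least $(1-q)/n$ at each of $n-1$ stages. Thus $\sum_k\mathbb E[b_{A,k}^\gamma]\ge q(n-1)((1-q)/n)^\gamma$, which diverges for $\gamma<1$. $\blacksquare$

### Proof of Cor. T1.2

Start with $T=\emptyset$. While some group of at most $r$ covariates reveals a mean absolute bias greater than $\delta$, take that group as the next $Z_k$ and add it to $T$. By Thm. 1, this happens at most $(H+\frac12J)/\delta$ times. $\blacksquare$

### Proof of Thm. 2

Write $\|\cdot\|=\|\cdot\|_\Phi$. If $\mathfrak R=0$, then $D=0$ and both sides vanish, so assume $\mathfrak R>0$. We need two lemmas. The first adapts the construction of Pisier (1975).

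**Lemma 3 (Strongly Concave Potential).** If $\mathfrak R<\infty$, there is a function $\psi$ from probability laws on $\mathcal Y$ to $[0,1]$ with the following property. For every finitely valued random law $M$ with mean $\mu$,
$$
\psi(\mu)-\mathbb E\psi(M)\ge\frac{\mathbb E\|M-\mu\|^2}{8\mathfrak R^2}.
$$

*Proof.* Consider finite martingales of probability laws $M_k=\mu+\sum_{i\le k}\varepsilon_i\nu_i$, where $\nu_i$ depends on $\varepsilon_{1:i-1}$. Let $\Psi(\mu)$ be the supremum of $\mathbb E\sum_k\|\nu_k\|^2$ over them. We first show that $\Psi\le4\mathfrak R^2$.

Choose $\varphi_k\in\Phi$ depending on $\varepsilon_{1:k-1}$, and set $c_k=\nu_k(\varphi_k)$. By relabeling signs, assume $c_k\ge0$. If $Y$ is drawn from the terminal law, then $\mathbb E[\varepsilon_kc_k\varphi_k(Y)]=\mathbb Ec_k^2$. Hence
$$
V\triangleq\mathbb E\sum_kc_k^2\le\mathbb E\sup_y\sum_k\varepsilon_kc_k\varphi_k(y).
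$$
For $\lambda>0$, put $\ell_k=\lfloor\lambda c_k\rfloor+1$. Generate $\varepsilon_k\ell_k$ by running a fresh simple random walk until it reaches $\pm\ell_k$, and label each of its steps by $\varphi_k$. The total number of steps $\tau$ satisfies $\mathbb E\tau=\mathbb E\sum_k\ell_k^2$.

Cut the steps into blocks of length $N=\lceil\mathbb E\tau\rceil$. The supremum over $y$ of the whole sum is at most the sum of the suprema over blocks. Given the past, a block that starts before $\tau$ has expected supremum at most $\mathfrak R\sqrt N$. Indeed, by Jensen's inequality, continuing the walk beyond $\tau$ can only increase that expectation. The expected number of such blocks is at most $1+\mathbb E\tau/N\le2$. Therefore
$$
\mathbb E\sup_y\sum_k\varepsilon_k\ell_k\varphi_k(y)\le2\mathfrak R\sqrt{\mathbb E\tau+1}.
$$
Dividing by $\lambda$ and letting $\lambda\to\infty$ gives $V\le2\mathfrak R\sqrt V$. Optimizing the $\varphi_k$ proves $\Psi\le4\mathfrak R^2$.

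Joining two martingales by an initial fair step shows that
$$
\Psi\Big(\frac{\mu+\mu'}2\Big)\ge\frac{\Psi(\mu)+\Psi(\mu')}2+\frac{\|\mu-\mu'\|^2}4.
$$
So $\Psi$ is bounded and midpoint concave, hence concave. Set $\mu'=M$ and take expectations. By Jensen's inequality the left side has mean at most $\Psi(\mu)$, so $\Psi(\mu)-\mathbb E\Psi(M)\ge\frac12\mathbb E\|M-\mu\|^2$. Take $\psi=\Psi/(4\mathfrak R^2)$. $\blacksquare$

**Lemma 4 (Outcome Laws with Long Paths).** Let $0<R<\mathfrak R/2$. For arbitrarily large $n$, there is a map $y:\{\pm1\}^n\to\mathcal Y$ with the following property. If $M_k$ is the law of $y(\varepsilon)$ given $\varepsilon_{1:k}$, and $\Delta M_k=\varepsilon_k\nu_k(\varepsilon_{1:k-1})$, then
$$
\sum_{k=1}^n\mathbb E\|\nu_k\|\ge R\sqrt n .
$$

*Proof.* For odd $m$, replace each sign in Def. 2 by the majority of $m$ fresh signs that carry the same label. Choosing $y$ as a function of the majorities gives
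$$
\mathrm{Rad}_{mn}\ge\mathbb E|\varepsilon_1+\dots+\varepsilon_m|\cdot\mathrm{Rad}_n\ge\tfrac12\sqrt m\,\mathrm{Rad}_n,
$$
by Khintchine's inequality. So $\mathrm{Rad}_n>R\sqrt n$ for arbitrarily large $n$. For such $n$, choose $\varphi_k$ and $y(\cdot)$ with $\mathbb E\sum_k\varepsilon_k\varphi_k(y(\varepsilon))\ge R\sqrt n$. The $k$-th term equals $\mathbb E\nu_k(\varphi_k)$, which is at most $\mathbb E\|\nu_k\|$. $\blacksquare$

**Upper bound.** Assume $\mathfrak R<\infty$, fix $a$, and use the notation of Lemma 2. Put
$$
x_k=\|\Delta P_{a,k}\|\le D,\qquad \delta_k=|\sqrt{u_k}-\sqrt{u_{k-1}}|,\qquad \eta_a=h(u_0,1).
$$
We claim that
$$
\sum_k\mathbb E_a\frac{\delta_k^2}{w_{k-1}}\le\eta_a,\qquad\quad \sum_k\mathbb E_a\frac{u_{k-1}}{w_{k-1}}x_k^2\le8\mathfrak R^2\min\{1,\eta_a\}.\tag{10}
$$
For the first inequality, the tangent gap of $h(\cdot,1)$ from $u$ to $u'$ equals
$$
w'\,D_{\rm KL}\big(\mathrm{Ber}(1/w')\,\|\,\mathrm{Ber}(1/w)\big),\qquad w'=1+u'.
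$$
These two laws have Hellinger affinity $\rho=(1+\sqrt{uu'})/\sqrt{ww'}$. Since $D_{\rm KL}\ge-\log\rho^2\ge1-\rho^2$, the gap is at least $(\sqrt{u'}-\sqrt u)^2/w$. Now sum as in Prop. 1.

For the second inequality, put $\psi_k=\psi(P_{a,k})$. Lemma 3 directly gives $\sum_k\mathbb E_ax_k^2\le8\mathfrak R^2$. Next, $\partial_th(u,t)=\log(1+u/t)\ge u/w$ for $0<t\le1$. Concavity of $h$ and Lemma 3 therefore give
$$
\mathbb E_a[h(u_k,\psi_k)\mid Z_{1:k-1}]\le h(u_{k-1},\psi_{k-1})-\frac{u_{k-1}}{w_{k-1}}\cdot\frac{\mathbb E_a[x_k^2\mid Z_{1:k-1}]}{8\mathfrak R^2}.
$$
Summing and using $h(u_0,\psi_0)\le\eta_a$ completes (10).

Since $|\Delta u_k|\le\delta_k^2+2\sqrt{u_{k-1}}\,\delta_k$, Eqs. (3) and (10) and Cauchy–Schwarz yield
$$
\sum_k\mathbb E_a[b_{a,k}]\le D\eta_a+4\sqrt2\,\mathfrak R\min\{\eta_a,\sqrt{\eta_a}\}.
$$
Here $e_a\eta_a=e_a\log\frac1{e_a}+(1-e_a)\log\frac1{1-e_a}$, so $\sum_ae_a\eta_a=H+J\le2H$.

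At most one arm has $e_a>\frac12$, and for it $e_a\eta_a\le2(1-e_a)\log\frac1{1-e_a}\le2J$. Every other arm has $\eta_a\le1+\log\frac1{e_a}\le3\log\frac1{e_a}$ and $1-e_a\ge\frac12$. Multiplying by $e_a$ and summing gives
$$
\mathcal C_\Phi\le2DH+12\,\mathfrak RJ+20\,\mathfrak RS .
$$

**Lower bound: the term $\mathfrak RS$.** Take $R$, $n$ and $y(\cdot)$ from Lemma 4. Order the arms so that $e_1\ge e_2\ge\cdots$. Define $\alpha_a\in(0,1)$ by $(1-\alpha_a^2)^{2n}=\sqrt{e_a}$, so that $\alpha_a$ is nondecreasing in $a$.

Give each arm $a$ a block of signs $\sigma_1^a,\xi_1^a,\dots,\sigma_n^a,\xi_n^a$, all independent given $A$. The signs $\sigma_k^a$ are fair. The sign $\xi_k^a$ has mean $0$ if $A=a$ and mean $\alpha_a$ otherwise. Reveal the blocks in order, one sign at a time. Under arm $a$, let $Y=y(\varepsilon^a)$, where $\varepsilon_k^a=\sigma_k^a\xi_k^a$.

Condition on $A=a$. Revealing $\xi_k^a$ multiplies the odds $u$ by $1+\alpha_a\xi_k^a$ and changes the outcome law by $\sigma_k^a\xi_k^a\nu_k$. By (3), the bias at this stage is
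$$
(1-\pi)\,\alpha_a\|\nu_k\|,
$$
where $\pi$ is the propensity of arm $a$ just before the stage. Now $\pi$ depends only on the signs $\xi$, and $\varepsilon^a$ is independent of them. So $\pi$ and $\nu_k$ are independent.

Let $L_b$ be the likelihood, given $A=b$, of the signs revealed so far. Jensen's inequality gives
$$
\pi=\frac{e_aL_a}{\sum_be_bL_b}\le e_a\sum_be_b\frac{L_a}{L_b}.
$$
For $b\ne a$, each revealed $\xi^a_i$ contributes a factor $(1-\alpha_a^2)^{-1}$ to $\mathbb E_a[L_a/L_b]$. If $b<a$, each $\xi_i^b$ contributes $1+\alpha_b^2\le(1-\alpha_a^2)^{-1}$. All other signs contribute $1$. Hence
$$
\mathbb E_a\pi\le e_a(1-\alpha_a^2)^{-2n}=\sqrt{e_a},
$$
and therefore
$$
\mathcal C_\Phi\ge R\sum_ae_a(1-\sqrt{e_a})\,\alpha_a\sqrt n .
$$
As $n\to\infty$, we have $\alpha_a\sqrt n\to\frac12\sqrt{\log(1/e_a)}$. Since $1-\sqrt{e_a}\ge(1-e_a)/2$, we conclude that $\mathcal C^\star_\Phi(e)\ge RS/4$.

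**Lower bound: the term $\mathfrak RJ$.** If every $e_a\le\frac12$, then $S\ge\frac12\sqrt{\log2}\ge J/3$, and the preceding bound suffices. Otherwise let $e_a=1-q>\frac12$, and put $\alpha=1/(2\sqrt n)$.

We use $m=1+\lfloor\log_3(1/q)\rfloor$ rounds, independent given $A$. Round $j$ reveals a block $\sigma_1^j,\xi_1^j,\dots,\sigma_n^j,\xi_n^j$ and then a coin $\kappa_j\in\{0,1\}$.

- If $A=a$, all signs and coins are independent and fair.
- If $A\ne a$, the signs are independent, the $\sigma_k^j$ are fair, the $\xi_k^j$ have mean $\alpha$, and every coin equals $1$.

Put $\varepsilon^j_k=\sigma^j_k\xi^j_k$. Under arm $a$, let $Y=y(\varepsilon^j)$ for the first $j$ with $\kappa_j=0$. If there is no such $j$, draw $Y$ independently from $M_0$. Give the other arms a constant outcome. Arm $a$ has positive propensity in every stratum, so Lemma 2 applies to it.

Condition on $A=a$. The odds $u$ are multiplied by $1+\alpha\xi$ at each sign $\xi$, and by $2\kappa_j$ at each coin. While all earlier coins equal $1$, the outcome law within a round is $\frac12M_k+\frac12M_0$. By (3), the bias when $\xi_k^j$ is revealed is
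$$
\frac\alpha2\cdot\frac{u}{1+u}\,\|\nu_k\| .
$$
This formula also holds after a zero coin, since then $u=0$. As before, $u$ and $\nu_k$ are independent.

During round $j$ we have $\mathbb E_au=u_0$ and $\mathbb E_au^2\le3^ju_0^2$, because $2(1+\alpha^2)^n<3$. Also $3^ju_0\le3/(1-q)\le6$ for $j\le m$. By Cauchy–Schwarz,
$$
\mathbb E_a\frac u{1+u}\ge\frac{(\mathbb E_au)^2}{\mathbb E_a[u(1+u)]}\ge\frac{u_0}{7}.
$$
Each round therefore adds at least $e_au_0R/28=qR/28$ to $\mathcal C_\Phi$. Since $q<\frac12$, we have $J\le q\log\frac1q+q\le3q\log\frac1q$. Thus $\mathcal C^\star_\Phi(e)\ge mqR/28\gtrsim RJ$.

Letting $R\uparrow\mathfrak R/2$ in both constructions proves $\mathcal C^\star_\Phi(e)\gtrsim\mathfrak R(J+S)$, including when $\mathfrak R=\infty$.

**Lower bound: the term $DH$.** Run the elimination construction on two outcomes at which some $\varphi\in\Phi$ differs by nearly $D$. By (9), $\mathcal C^\star_\Phi(e)\ge D(H-J)$. Since $DJ\le2\mathfrak RJ$, the preceding bound gives $\mathcal C^\star_\Phi(e)\gtrsim DH$. $\blacksquare$

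### Proof of Cor. T2.1

**Maximum mean discrepancy.** Let $\Phi$ be a countable dense subset of the unit ball of the Hilbert space $\mathcal H$, and fix $y_0\in\mathcal Y$. Every $g\in\mathcal H$ satisfies $\sup_yg(y)\le g(y_0)+D\|g\|_{\mathcal H}$. For $g=\sum_k\varepsilon_k\varphi_k$, we have $\mathbb Eg(y_0)=0$ and $\mathbb E\|g\|_{\mathcal H}^2\le n$. Hence $\mathfrak R\le D$. The claim follows from Thm. 2, because $J\le H$ and $S\le H$.

**Events.** Here $D=1$. Take a tree of depth $d$ in which every path is followed. For each $\varepsilon$, choose $y$ to lie in the $k$-th event exactly when $\varepsilon_k=1$. This gives $\mathrm{Rad}_d\ge d/2$, so $\mathfrak R\ge\sqrt d/2$. In particular, $\mathfrak R=\infty$ if $d=\infty$.

Conversely, Alon et al. (2021) prove that a set system of Littlestone dimension $d$ has unnormalized sequential Rademacher complexity at most $C\sqrt{dn}$ over $n$ rounds, for an absolute constant $C$. Applied to the dual system, this gives $\mathfrak R\le C\sqrt d$.

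**Total variation and Kolmogorov distance.** Distinct paths require distinct outcomes, so $d\le\lfloor\log_2N\rfloor$ for every class of events on $N$ points. Binary search attains this depth using thresholds alone. On an interval, binary search with rational thresholds attains every depth. $\blacksquare$
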